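\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\SE}{\ensuremath{\mathrm{SE}(3)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mnorm}[1]{\lVert#1\rVert_{\mu}}
\newcommand{\Gnorm}[1]{\lVert#1\rVert_{G}}
\newcommand{\opnorm}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\PO}{P_{O}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Risk}{\mathcal{R}}

\title{\bf The Order of Observability: Quadruple Poses, Minimax Rates,
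and Influence in Rank-Deficient $\SE$ Pose Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the Fisher information of a camera pose is singular, a recent framework of
Feng, Kao and Yu projects onto the observable subspace and obtains there an
influence function, a Cram\'er--Rao bound and a root-$n$ stability radius. We
determine how far these results extend to estimators that are not told the
unobservable coordinate. For a calibrated camera viewing known points, let $k$
be the worst order to which the reprojection error vanishes near the true pose.
We find $k$ for every scene. It is infinite exactly when the points lie on a
line or on a circle through the camera center. Every other rank-deficient scene
has $k\in\{2,3,4\}$, and one sphere decides which. The largest finite order is
$4$ for three points, $3$ for four points and $2$ for five or more. In
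particular P3P has isolated quadruple solutions, contrary to a recent
classification, and we locate all of them. For $k\in\{2,3,4\}$ and Gaussian
image noise, the local minimax error has order $n^{-1/(2k)}$ for the pose and
$n^{-1/k}$ for its observable component, in every metric. The root-$n$ law thus
survives only at $k=2$, where we find the exact correction to the Cram\'er--Rao
bound. At $k=3,4$ the influence of a single measurement on the observable
component can be infinite.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A pose problem is rank deficient when some infinitesimal motion of the camera
leaves every image point at rest. It is tempting to treat that motion as a gauge
freedom: discard it, and apply the usual first-order theory to what remains.
Feng, Kao and Yu~\cite{goi} develop this approach on $\SE$. Given the
Gauss--Newton curvature $H$ and a metric $G$, they call the $G$-orthogonal
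complement $O$ of $\ker H$ the observable subspace. On $O$ they derive an
influence function, whose norm is their Geometric Observability Index (GOI), a
Cram\'er--Rao bound, and a stability radius $O(\sigma/\sqrt{n\lmin})$. Here
$\lmin$ is the least \emph{nonzero} eigenvalue of $G^{-1}H$.

Their proofs take place on the slice $\exp(O)g^{*}$, which passes through the
unknown true pose $g^{*}$. An actual estimator can also move along the kernel.
It then slides along a curved valley of the cost, and the bending of the valley
turns unobservable error into observable error. The size of this effect depends
on how flat the valley is, which $H$ does not record. We measure flatness by the
least exponent $k$ for which
\[
\text{reprojection error of the pose }\exp(\xi)\ \ge\ c\,|\xi|^{k}
\qquad\text{for all small }\xi ,
\]
and we ask which $k$ a perspective camera can produce. Our contributions, for a
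calibrated camera and known scene points, are as follows (see also
\cref{tab:summary}).

\begin{enumerate}
\item \textbf{The order of every scene.} Apart from scenes on a line or on a
circle through the camera center, a rank-deficient scene has corank one and
order $2$, $3$ or $4$. The order exceeds $2$ exactly when the scene lies on a
sphere centered on a distinguished line through the camera. It equals $4$
exactly when that sphere passes through the camera (\cref{thm:class}).

\item \textbf{Quadruple solutions of P3P.} Sun, Li and
Li~\cite[Theorem~14]{sll} state that P3P has no isolated quadruple solution. We
give one that can be checked in a few lines (\cref{prop:p3p}) and then describe
them all. A triangle has such a viewpoint if and only if its two smallest angles
$\psi\le\psi'$ satisfy $2\psi+\psi'<\pi/2$ (\cref{prop:all}).

\item \textbf{Sharp lower bounds on the observable subspace.} For
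$k\in\{2,3,4\}$ and Gaussian noise, the local minimax error of the observable
component has order $n^{-1/k}$, and local least squares attains it
(\cref{thm:rates}). Explicit scenes that satisfy all the standing assumptions
of~\cite{goi} therefore force the rates $n^{-1/3}$ and $n^{-1/4}$. For $k=2$ we
obtain the exact asymptotic risk (\cref{thm:crb}).

\item \textbf{The true effect of one measurement.} For $k\in\{2,3,4\}$,
contamination of mass $\tau$ at a scene point shifts the observable component by
the term predicted in~\cite{goi} plus an explicit multiple of $\tau^{2/k}$
(\cref{thm:influence}).
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Rank-deficient scenes that are not collinear. Errors are local minimax
root-mean-square errors under Gaussian noise. Axial spheres are defined in
\cref{thm:class}. The first three rows exclude the fourth.}
\label{tab:summary}
\begin{tabular}{lcccc}
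\toprule
the scene lies on & order & points & pose error & observable error\\
\midrule
no axial sphere & $2$ & $\ge3$ & $n^{-1/4}$ & $n^{-1/2}$\\
an axial sphere missing the camera & $3$ & $3$ or $4$ & $n^{-1/6}$ & $n^{-1/3}$\\
an axial sphere through the camera & $4$ & $3$ & $n^{-1/8}$ & $n^{-1/4}$\\
a circle through the camera & $\infty$ & $\ge3$ & not identifiable & not identifiable\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
After the related work (\cref{sec:related}) and the model (\cref{sec:prelim}),
\cref{sec:order} defines the order and \cref{sec:class} computes it.
\Cref{sec:rates} proves the minimax bounds and \cref{sec:influence} treats
influence. \Cref{sec:discussion} states what is left open.

\section{Related work}
\label{sec:related}

\paragraph{Critical configurations.}
It is classical where the Jacobian of space resection loses rank. For three
points the camera lies on the danger cylinder~\cite{thompson}. In general the
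points lie on a possibly degenerate twisted cubic through the camera, the
horopter~\cite{wunderlich,wrobel}; see~\cite{buchanan} for uncalibrated cameras.
\Cref{lem:critical} restates this fact in the coordinates we need.
Pascual-Escudero et al.~\cite{p4p} locate the singular viewpoints of four
points, and the recent stability analysis of~\cite{pnpstar} excludes critical
sets by assumption. Our question is how severe the singularity is once it
occurs.

\paragraph{Repeated solutions of P3P.}
P3P reduces to intersecting two conics~\cite{haralick}, and its repeated
solutions are studied in~\cite{rieck,companion}. The closest work is that of
Sun, Li and Li~\cite{sll}. Using computer algebra, they place the triple
solutions on three generatrices of the danger cylinder determined by the Morley
triangle. They conclude that multiplicity at least four occurs only on the
circumcircle, where solutions are not isolated, and they list other PnP problems
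as future work. We treat any number of points and correct the conclusion about
multiplicity four.

\paragraph{Singular information.}
The pseudoinverse Cram\'er--Rao bound is discussed in~\cite{stoica}. The way a
corank-one degeneracy of order $k$ produces the rate $n^{-1/(2k)}$, non-Gaussian
limits, and effects on the other coordinates is known from Sargan~\cite{sargan}
and Rotnitzky et al.~\cite{rotnitzky}. Wang and Hao~\cite{wanghao} give a
deterministic second-order analysis. \Cref{sec:rates,sec:influence} use this
mechanism, with proofs included. What is new there is the geometric input: which
$k$ occur for a camera, and why no metric shields the observable subspace when
$k\ge3$.

\paragraph{Methods.}
Extending an infinitesimal motion one Taylor coefficient at a time is standard
in rigidity theory~\cite{connelly}. Cayley coordinates are a common device in
PnP solvers~\cite{dls}.

\section{Preliminaries}
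\label{sec:prelim}

\paragraph{Scene and pose.}
Put the center of a reference camera at the origin. Let $\pi$ be the central
projection onto its image plane, so that $\pi(cX)=\pi(X)$ for $c>0$ and
$\ker D\pi(X)=\R X$. The coordinate axes need not be aligned with the optical
axis. A \emph{scene} is a probability law $\mu$ whose support $S$ is a compact
subset of the open half-space in front of the camera. We write $|S|$ for the
number of its points, possibly infinite.

A twist $\xi=(\rho,\phi)\in\R^{6}$ has velocity field $X\mapsto\phi\times
X+\rho$. Nearby poses are the world-to-camera maps $\exp(\xi)\in\SE$. This chart
differs from that of~\cite{goi} by a fixed linear map. The difference is absorbed
in the metric $G$, which is an arbitrary positive definite matrix throughout.
Euclidean norms are written $|\cdot|$.

\paragraph{Measurement model.}
At pose $\xi$ we observe $n$ independent pairs $(X_j,Y_j)$ with
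\begin{equation}
\label{eq:model}
X_j\sim\mu,\qquad Y_j=\pi(\exp(\xi)X_j)+\sigma\eta_j,\qquad
\eta_j\sim N(0,W^{-1}).
\end{equation}
The noise is independent of the points, and $\sigma>0$ and $W\succ0$ are fixed.
If $S$ is finite, $n$ counts repeated sightings. Define
\[
F(\xi)(X)=\pi(\exp(\xi)X)-\pi(X),\qquad
\mnorm{f}^{2}=\E\,[f(X)^{\top}Wf(X)].
\]
Near $0$, $F$ is a smooth map into $C(S;\R^{2})$, and $\mnorm{\cdot}$ is an
inner-product norm on that space.

\paragraph{Curvature and observable subspace.}
Let $J=DF(0)$, so that $(J\xi)(X)=D\pi(X)(\phi\times X+\rho)$. Let $\Pi$ be the
orthogonal projector onto the range of $J$. The curvature is defined by
$\xi^{\top}H\xi=\mnorm{J\xi}^{2}$. Call a vector field $V$ \emph{radial} if
$V(X)\in\R X$ for all $X\in S$. Then $\xi\in\ker H$ if and only if its velocity
field is radial.

As in~\cite{goi}, $\PO$ is the $G$-orthogonal projector onto
$O=(\ker H)^{\perp_G}$. The vectors $v_i$ form a $G$-orthonormal basis of $O$
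with $Hv_i=\lambda_iGv_i$. All these objects refer to the reference pose
$\xi=0$.

\section{The order of observability}
\label{sec:order}

\begin{definition}[Order]
The \emph{order} $k$ of a scene is the least positive integer for which there is
$c>0$ with $\mnorm{F(\xi)}\ge c|\xi|^{k}$ near $0$. If there is no such integer,
$k=\infty$. A scene is \emph{flexible} if $S$ lies on a line or on a circle
through the origin.
\end{definition}

Clearly $k=1$ if and only if $H$ is nonsingular. On compact sets in front of the
camera, $|\pi(X')-\pi(X)|\asymp|X\times X'|$. The maps
$X\mapsto X\times\exp(\xi)X$ lie in a finite-dimensional space of functions on
$S$, on which all norms are equivalent. Hence
\begin{equation}
\label{eq:cross}
\mnorm{F(\xi)}\asymp\max_{X\in S}|X\times\exp(\xi)X| .
\end{equation}
So the order depends only on $S$. It is unchanged by rotations, reflections and
dilations that fix the origin.

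\begin{lemma}[Reduction to a curve]
\label{lem:reduce}
Suppose $\ker H=\R\nu$ with $\nu\ne0$. There is a smooth curve
$\gamma(s)=s\nu+s^{2}a+O(s^{3})$ with $\gamma(s)-s\nu\in O$ and
$\Pi F(\gamma(s))=0$. Moreover:
\begin{enumerate}
\item[(i)] For an integer $\ell\ge2$, we have $k\ge\ell$ if and only if
$F(\xi(s))=O(s^{\ell})$ along some smooth curve with $\xi(0)=0$ and
$\xi'(0)\ne0$.
\item[(ii)] If $k<\infty$, then $F(\gamma(s))=s^{k}q+O(s^{k+1})$ with $q\neq0$.
In the local coordinates $\xi=\gamma(s)+\sum_{i=1}^{5}u_iv_i$,
\begin{equation}
\label{eq:normal}
F(\xi)(X)=\Phi(\xi,X)\,\theta(\xi),\qquad \theta=(u_1,\dots,u_5,s^{k}).
\end{equation}
Here $\xi\mapsto\Phi(\xi,\cdot)$ is smooth into $C(S;\R^{2\times6})$ and
$\Phi(0,\cdot)=[Jv_1,\dots,Jv_5,q]$, so that
\[
K:=\E\,[\Phi(0,X)^{\top}W\Phi(0,X)]
=\operatorname{diag}(\lambda_1,\dots,\lambda_5,\mnorm{q}^{2}).
\]
\end{enumerate}
\end{lemma}

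\begin{proof}
The map $J$ is an isomorphism from $O$ onto its range. By the implicit function
theorem, $\Pi F(s\nu+o)=0$ has a smooth solution $o(s)\in O$ with $o(0)=0$. Since
$J\nu=0$, also $o'(0)=0$. Put $\gamma(s)=s\nu+o(s)$. For $u\in O$,
\[
F(\gamma(s)+u)=F(\gamma(s))+\bar Ju,\qquad
\bar J=\int_0^1DF(\gamma(s)+tu)\,dt=J+O(|s|+|u|).
\]
As $F(\gamma(s))$ is orthogonal to $Ju$, this gives
$\mnorm{F(\gamma(s)+u)}\asymp\mnorm{F(\gamma(s))}+|u|$. Thus $k$ is the order of
vanishing of $F\circ\gamma$ at $0$.

This proves the forward implication in (i), and the converse follows from the
definition of $k$. For (ii), take
$\Phi=[\bar Jv_1,\dots,\bar Jv_5,s^{-k}F(\gamma(s))]$ and note that $\Pi q=0$.
\end{proof}

For $h\in\R$ define the horopter
\begin{equation}
\label{eq:horopter}
\Gamma_h=\Big\{(x,y,z):\ x=\alpha y,\ \ y=\frac1{1+\alpha^{2}},\ \ \alpha z=h
\ \text{ for some }\alpha\in\R\Big\}.
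\end{equation}
The map $X\mapsto(\alpha,z)$ is a bijection from $\Gamma_h$ onto the plane conic
$\alpha z=h$. On $\Gamma_h$ we have
\begin{equation}
\label{eq:ids}
y>0,\qquad |X|^{2}=y+z^{2},\qquad z^{2}/y=z^{2}+h^{2}.
\end{equation}
With $e=(0,0,1)$, the twist $\nu=((1,0,h),e)$ has velocity $(1-y,x,h)=\alpha X$
on $\Gamma_h$. So every compact subset of $\Gamma_h$ is a rank-deficient scene
for a camera looking along the $y$-axis.

\begin{lemma}[Critical scenes]
\label{lem:critical}
Suppose $H$ is singular and $S$ is not flexible. After a rotation and a dilation,
$S\subset\Gamma_h$ for some $h$, and the functions $1,\alpha,z$ are linearly
independent on $S$.
\end{lemma}

\begin{proof}
Take a nonzero $(\rho,\phi)\in\ker H$. If $\phi=0$, then $S\subset\R\rho$, which
is excluded. So we may scale the twist and rotate space until $\phi=e$ and
$\rho=(\rho_1,0,h)$ with $\rho_1\ge0$. Radiality reads
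$(\rho_1-y,x,h)=\alpha(x,y,z)$, that is,
\[
x=\alpha y,\qquad (1+\alpha^{2})y=\rho_1,\qquad \alpha z=h .
\]
If $\rho_1=0$, then $S\subset\R e$, which is excluded. A dilation therefore makes
$\rho_1=1$.

The scene has at least three points. If their images $(\alpha,z)$ lay on a line,
that line would be contained in the conic. Then $h=0$, and $\alpha\equiv0$ or
$z\equiv0$ on $S$. In the first case $S$ lies on the line $x=0$, $y=1$. In the
second it lies on the circle $z=0$, $x^{2}+y^{2}=y$. Both are excluded.
\end{proof}

\section{Classification of rank-deficient scenes}
\label{sec:class}

\subsection{The sphere criterion}

\begin{theorem}[Order of every scene]
\label{thm:class}
A scene has infinite order if and only if it is flexible. Suppose that $H$ is
singular and $S$ is not flexible. Then $\ker H$ is spanned by one twist
$\nu=(\rho,e)$ with $|e|=1$. Call a sphere \emph{axial} if its center is on the
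line $\R e$. Then
\[
k=\begin{cases}
2&\text{if $S$ lies on no axial sphere},\\
3&\text{if $S$ lies on an axial sphere that misses the origin},\\
4&\text{if $S$ lies on an axial sphere through the origin}.
\end{cases}
\]
Furthermore $k\le\max\{2,\,7-|S|\}$, and this bound is attained for every number
of points $|S|\ge3$.
\end{theorem}

\begin{proof}
\emph{A quadratic chart.}
By Cayley's formula, the rigid motions near the identity are
\[
X\mapsto\frac{(1-|w|^{2})X+2V(X)}{1+|w|^{2}},\qquad
V(X)=w\times X+p+(w\cdot X)\,w ,
\]
with $(p,w)\in\R^{6}$ small. To first order $\xi=2(p,w)$. By \eqref{eq:cross},
$F=O(s^{\ell})$ along a curve $(p(s),w(s))$ if and only if the coefficients of
$s,\dots,s^{\ell-1}$ in $V$ are radial.

\emph{Flexible scenes.}
If $S$ lies on a line, the rotations about that line fix $S$. If $S$ lies on a
circle through the origin, normalize so that $S\subset\Gamma_0\cap\{z=0\}$. Along
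$(p,w)=s\nu$ we then have $V=s\alpha X$, so $F\equiv0$. In both cases
$k=\infty$.

By \cref{lem:critical}, it remains to treat $S\subset\Gamma_h$ with $1,\alpha,z$
independent on $S$. We use only these two properties. In particular, the argument
shows that no such $S$ is flexible.

\emph{Two observations.}
First, $|X|$ is not constant on $S$. Indeed, if two points of $\Gamma_h$ have
$|\alpha|<|\alpha'|$, then $y>y'$ and $|z|\ge|z'|$, so $|X|>|X'|$. Equal norms
therefore force $(\alpha',z')=\pm(\alpha,z)$, whereas $|S|\ge3$.

Second, suppose that a field has the form $V=(bz+p_1,\,-Az+p_2,\,V_3)$ on $S$,
with constants $b,A,p_1,p_2$. Since $y>0$, it is radial exactly when
$V_1=\alpha V_2$ and $V_3=zV_2/y$. The first equation is
$bz-p_2\alpha+(p_1+Ah)=0$. By independence and \eqref{eq:ids}, $V$ is radial if
and only if
\begin{equation}
\label{eq:test}
b=p_2=0,\qquad p_1=-Ah,\qquad V_3-Ay+A(|X|^{2}+h^{2})=0\ \text{ on }S .
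\end{equation}

\emph{The kernel.}
After subtracting a multiple of $\nu$, any twist has rotational part $(A,B,0)$.
Its velocity field is
\begin{equation}
\label{eq:T}
T=(Bz+p_1,\ -Az+p_2,\ Ay-Bx+p_3).
\end{equation}
If $T$ is radial, \eqref{eq:test} gives $B=0$ and $A(|X|^{2}+h^{2})+p_3=0$. As
$|X|$ is not constant, $A=0$, and then $p=0$. So $\ker H=\R\nu$, and
\cref{lem:reduce}(i) applies.

A curve as in that lemma is tangent to $\nu$, so we may parametrize it by
$s=e\cdot w$. Its Taylor expansion is then
\[
w=se+\sum_{j\ge2}s^{j}\omega_j,\qquad \omega_j=(A_j,B_j,0),\qquad
p=s\,(1,0,h)+\sum_{j\ge2}s^{j}p^{(j)} .
\]
Let $T_j$ be the field \eqref{eq:T} formed from $A_j,B_j,p^{(j)}$. The
coefficient of $s$ in $V$ is radial. The next three coefficients are
\begin{align*}
V^{(2)}&=T_2+ze,\\
V^{(3)}&=T_3+z\omega_2+(\omega_2\cdot X)e,\\
V^{(4)}&=T_4+z\omega_3+(\omega_3\cdot X)e+(\omega_2\cdot X)\omega_2 .
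\end{align*}
The conditions that \eqref{eq:test} places on $p^{(j)}_1$ and $p^{(j)}_2$ can
always be met, so we omit them below.

\emph{Second coefficient.}
By \eqref{eq:test}, $V^{(2)}$ is radial when, and only when, $B_2=0$ and
\[
A_2(|X|^{2}+h^{2})+z+p^{(2)}_3=0\quad\text{on }S .
\]
As $z$ is not constant, this requires $A_2\ne0$. It therefore requires constants
$m,d$ with
\begin{equation}
\label{eq:sphere}
|X|^{2}=mz+d\quad\text{on }S .
\end{equation}
Conversely, \eqref{eq:sphere} forces $m\neq0$, and then $A_2=-1/m$ works. So
$k\ge3$ if and only if $S$ lies on an axial sphere. This sphere is unique, and it
contains the origin exactly when $d=0$.

\emph{Third coefficient.}
Assume \eqref{eq:sphere}. Then $\omega_2=(A_2,0,0)$ and
\[
V^{(3)}=\big((B_3+A_2)z,\ -A_3z,\ A_3y+(A_2-B_3)x\big)+p^{(3)} .
\]
By \eqref{eq:test}, radiality means $B_3=-A_2$ and
$A_3(|X|^{2}+h^{2})+2A_2x+p^{(3)}_3=0$ on $S$. This is solvable if and only if
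$x\in\spn\{1,|X|^{2}\}=\spn\{1,z\}$, as functions on $S$. But
\begin{equation}
\label{eq:x}
x=\alpha y=\alpha(mz+d-z^{2})=h(m-z)+d\,\alpha ,
\end{equation}
and $\alpha\notin\spn\{1,z\}$. So $k\ge4$ if and only if $d=0$.

\emph{Fourth coefficient.}
Assume $d=0$. Then $z\ne0$ on $S$ by \eqref{eq:sphere}. Since $\alpha$ does not
vanish identically, $h\ne0$. Hence $z$ is injective on $S$ and takes at least
three values. Now $\omega_3=(A_3,-A_2,0)$ and
\[
V^{(4)}=\big((B_4+A_3)z+A_2^{2}x,\ -(A_4+A_2)z,\
(A_4-A_2)y+(A_3-B_4)x\big)+p^{(4)} .
\]
By \eqref{eq:x} the first entry is affine in $z$ on $S$. So \eqref{eq:test}
applies with $A=A_4+A_2$, and radiality would give
\[
2A_2\,y=(A_3-B_4)x+A(|X|^{2}+h^{2})+p^{(4)}_3\in\spn\{1,z\}.
\]
This is impossible, because $A_2\ne0$ and $y=mz-z^{2}$. Thus $k=4$.

\emph{Counting points.}
Suppose \eqref{eq:sphere} holds. If $h\ne0$, a point of $\Gamma_h$ is determined
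by its coordinate $z\neq0$, and $y=z^{2}/(z^{2}+h^{2})$. Then \eqref{eq:sphere}
becomes
\[
z^{2}+(z^{2}-mz-d)(z^{2}+h^{2})=0 .
\]
This has at most four nonzero roots, and at most three if $d=0$. If $h=0$, then
$d\ne0$, and \eqref{eq:sphere} has at most two solutions with $\alpha=0$ and at
most two with $z=0$. This proves the bound on $k$.

Any compact subset of $\Gamma_1$ with at least five points therefore has order
$2$. The scenes \eqref{eq:ex3} and \eqref{eq:ex4} below attain the bound for four
and three points.
\end{proof}

\subsection{Extremal scenes}

Let the camera look along the $y$-axis. The four points
\begin{equation}
\label{eq:ex3}
(1,1,0),\qquad(-1,1,0),\qquad(0,2,1),\qquad(0,2,2)
\end{equation}
are twice the points of $\Gamma_0$ with
$(\alpha,z)=(\pm1,0),(0,\tfrac12),(0,1)$. They satisfy $|X|^{2}=3z+2$, so this
scene has order $3$. The three points
\begin{equation}
\label{eq:ex4}
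X_1=(5,5,\sqrt{10}),\qquad X_2=(4,8,2\sqrt{10}),\qquad X_3=(3,9,3\sqrt{10})
\end{equation}
are ten times the points of $\Gamma_{1/\sqrt{10}}$ with
$\alpha=1,\tfrac12,\tfrac13$. They satisfy $|X|^{2}=6\sqrt{10}\,z$, so this scene
has order $4$. Their plane $x+z/\sqrt{10}=6$ misses the camera.

Since the second example contradicts~\cite[Theorem~14]{sll}, we also check it in
the formulation used there, without \cref{thm:class}.

\begin{proposition}[A quadruple solution of P3P]
\label{prop:p3p}
For the triangle \eqref{eq:ex4} seen from the origin, the law-of-cosines system
for the three distances has exactly one complex solution up to a common sign. It
has multiplicity four.
\end{proposition}

\begin{proof}
The squared norms are $60,120,180$. For the pairs $12,13,23$, the inner products
are $80,90,144$ and the squared sides are $20,60,12$. Write the unknown distances
as $t_j|X_j|$ and divide each equation by its squared side. The system becomes
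$Q_{12}=Q_{13}=Q_{23}=1$, where
\[
Q_{12}=3t_1^{2}-8t_1t_2+6t_2^{2},\quad
Q_{13}=t_1^{2}-3t_1t_3+3t_3^{2},\quad
Q_{23}=10t_2^{2}-24t_2t_3+15t_3^{2}.
\]
We have $Q_{12}+Q_{23}-2Q_{13}=(t_1-4t_2+3t_3)^{2}$. On the plane
$t_1=4t_2-3t_3$ we have $Q_{13}-Q_{23}=6(t_2-t_3)^{2}$. So the three forms agree
only when $t_1=t_2=t_3$, and there they equal $t_1^{2}$. The only solutions are
$\pm(1,1,1)$, and none lies at infinity. By B\'ezout's theorem and symmetry, each
has multiplicity $8/2=4$.
\end{proof}

\begin{proposition}[All viewpoints of order four]
\label{prop:all}
Let $S$ be the vertex set of a nondegenerate triangle with circumradius $R$. Let
$P$ be the orthogonal projection of the camera center onto its plane. Then $k=4$
if and only if the following three conditions hold.
\begin{enumerate}
\item[(i)] $P$ lies on the circumcircle.
\item[(ii)] In one of the two directions around the circle, the vertices lie at
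central angles $\beta_1,\beta_2,\beta_3>0$ from $P$ with
$\beta_1+\beta_2+\beta_3=\pi$.
\item[(iii)] The camera is at distance $2R\,(\prod_j\sin(\beta_j/2))^{1/2}$ from
$P$.
\end{enumerate}
A triangle has such a viewpoint if and only if its two smallest angles
$\psi\le\psi'$ satisfy $2\psi+\psi'<\pi/2$.
\end{proposition}

\begin{proof}
By the proof of \cref{thm:class}, the scenes of order $4$ are, up to similarity,
the triples in $\Gamma_h\cap\{|X|^{2}=mz\}$ with $h,m\neq0$. Changing the signs of
$x$ and $z$ as needed, we may take $h,m>0$. This intersection is the set where
\[
|X|^{2}=mz,\qquad x=h(m-z),\qquad x^{2}+y^{2}=y>0 .
\]
One inclusion follows from \eqref{eq:ids} and \eqref{eq:x}. For the other, put
$\alpha=x/y$ and use $y=z(m-z)$.

Let $c=\sqrt{1+h^{2}}$ and $R=m/(2c)$. The first two equations define a circle of
radius $R$, parametrized by central angle as
\[
X(\beta)=R\Big(\frac hc(1+\cos\beta),\ \sin\beta,\
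2c-\frac{1+\cos\beta}{c}\Big).
\]
The vector $X(0)=(2Rh/c)(1,0,h)$ is normal to the plane of the circle. So
$P=X(0)$, and the camera is at distance $2Rh$ from it. With $t=\tan(\beta/2)$,
the third condition becomes
\[
0<\beta<\pi,\qquad t^{3}-2Rt^{2}+t-2Rh^{2}/c^{2}=0 .
\]

Let $E_1,E_2,E_3$ be the elementary symmetric functions of three distinct numbers
$\tan(\beta_j/2)>0$. These numbers are the roots of the cubic for some $R>0$ if
and only if $E_2=1$ and $E_3/E_1=h^{2}/(1+h^{2})$. Now
\[
1-E_2=\frac{\cos(\sum_j\beta_j/2)}{\prod_j\cos(\beta_j/2)},\qquad
E_1-E_3=\frac{\sin(\sum_j\beta_j/2)}{\prod_j\cos(\beta_j/2)} .
\]
So the two conditions say that $\sum_j\beta_j=\pi$ and
$h^{2}=E_3/(E_1-E_3)=\prod_j\sin(\beta_j/2)$. The numbers
$h,\beta_1,\beta_2,\beta_3$ determine the camera center and the triangle up to
similarity. This proves the equivalence with (i)--(iii).

Finally, order the angles so that $\beta_1<\beta_2<\beta_3$. Two angles of the
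triangle are $\varphi=(\beta_2-\beta_1)/2$ and $\varphi'=(\beta_3-\beta_2)/2$, and
$\sum_j\beta_j=3\beta_1+4\varphi+2\varphi'$. Some $\beta_1>0$ makes this sum
equal to $\pi$ if and only if $2\varphi+\varphi'<\pi/2$. The left side is least
for $(\varphi,\varphi')=(\psi,\psi')$.
\end{proof}

\section{Minimax rates on the observable subspace}
\label{sec:rates}

\subsection{Bending of the valley}

The vector $a\in O$ of \cref{lem:reduce} converts error along the kernel into
observable error. For the kernel twist $\nu=(\rho,e)$ with $|e|=1$, define
$\alpha$ and $f$ on $S$ by
\[
e\times X+\rho=\alpha(X)X,\qquad
f(X)=\tfrac12\,\alpha(X)\,D\pi(X)(e\times X).
\]
This $\alpha$ agrees with the parameter in \eqref{eq:horopter}.

\begin{lemma}[Bending]
\label{lem:bend}
Let $k\in\{2,3,4\}$. Then $f\ne0$ and $Ja=-\Pi f$. If $k\ge3$, then $a\neq0$ for
every metric $G$. If $k=2$, then $q=f-\Pi f$, and $a\ne0$ whenever $\alpha$ does
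not change sign on $S$.
\end{lemma}

\begin{proof}
On $S$ we have
$\exp(s\nu)X=(1+s\alpha)X+\tfrac12s^{2}\alpha\,e\times X+O(s^{3})$. Since $\pi$ is
homogeneous, it follows that for every $a'\in\R^{6}$
\begin{equation}
\label{eq:second}
F\big(s\nu+s^{2}a'+O(s^{3})\big)=s^{2}(Ja'+f)+O(s^{3}).
\end{equation}
On $\Gamma_h$ the vector $e\times X$ is nonzero and orthogonal to $X$. So
$f(X)\neq0$ wherever $\alpha(X)\neq0$, and hence $f\ne0$.

Apply \eqref{eq:second} to $\gamma$. From $\Pi F(\gamma(s))=0$ we get
$Ja=-\Pi f$. If $k\ge3$, the whole coefficient vanishes, so $Ja=-f\ne0$. If
$k=2$, the coefficient is $q$. Finally, the inner product of $f$ with $J(0,e)$ is
$\tfrac12\E[\alpha\,|W^{1/2}D\pi(X)(e\times X)|^{2}]$. It is nonzero when $\alpha$
does not change sign, and then $\Pi f\ne0$.
\end{proof}

\begin{proposition}[Circles through the camera]
\label{prop:circle}
Suppose $|S|\ge2$ and $S$ lies on a circle through the origin. Then there are
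arbitrarily small $\xi$ with $F(\xi)=0$ and $\PO\xi\neq0$. So the observable
component is not identifiable in any neighborhood of $0$.
\end{proposition}

\begin{proof}
The proof of \cref{thm:class} gives a curve $s\nu+s^{2}a'+O(s^{3})$ on which
$F\equiv0$. The expansion \eqref{eq:second} remains valid, so $Ja'=-f$. As
$\alpha$ is injective on the circle, $f\neq0$. Hence $a'\notin\ker H$, that is,
$\PO a'\ne0$.
\end{proof}

In particular, $\exp(\ker H)$ fails to preserve the image for every
rank-deficient scene that is not collinear.

\subsection{Local least squares}

From now on $k\in\{2,3,4\}$. Fix a closed ball $U$ about $0$ inside the domain of
\eqref{eq:normal}, so small that
\begin{equation}
\label{eq:U}
\opnorm{W^{1/2}(\Phi(\xi,X)-\Phi(0,X))K^{-1/2}}\le\tfrac14
\qquad(\xi\in U,\ X\in S).
\end{equation}
Let $\hat\xi_n$ be a measurable minimizer over $U$ of
$\sum_j|W^{1/2}(Y_j-\pi(\exp(\xi)X_j))|^{2}$. For $M\ge1$ put
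\[
\eps=\sigma/\sqrt n,\qquad U_n(M)=\{\xi\in U:\ \mnorm{F(\xi)}\le M\eps\}.
\]
The Kullback--Leibler divergence between the sample laws at $\xi$ and at $0$ is
$\mnorm{F(\xi)}^{2}/(2\eps^{2})$. So $U_n(M)$ is the analogue of the usual
root-$n$ neighborhood. Constants below may depend on $\mu,W,G,\sigma,U$ and $M$,
but not on $n$.

On $U$, \eqref{eq:U} gives $\mnorm{F}\ge\tfrac34|K^{1/2}\theta|$. Since
$\PO\nu=0$, we also have
\begin{equation}
\label{eq:coords}
\PO\xi=\sum_{i\le5}\theta_iv_i+|\theta_6|^{2/k}a+O(|\theta_6|^{3/k}),\qquad
|\xi|\le C|\theta|^{1/k},\qquad |\PO\xi|\le C|\theta|^{2/k}.
\end{equation}
Write $[t]_k=t$ for odd $k$ and $[t]_k=\max(t,0)$ for even $k$. On vectors in
$\R^{6}$, $[\cdot]_k$ acts on the last coordinate only.

\begin{lemma}[Perturbed minimizers]
\label{lem:min}
Let $\hat\xi$ minimize
$L=\theta^{\top}\tilde K(\xi)\theta-2\delta\,\theta^{\top}\tilde b(\xi)$ over $U$.
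Here $\delta>0$, $\tilde K\succeq K/4$, and $|\tilde b|\le\Lambda$ with
$\Lambda\ge1$. Then $|\theta(\hat\xi)|\le C_0\Lambda\delta$, where
$C_0=8\opnorm{K^{-1}}$. Suppose also that $\Lambda\delta$ is small enough, and
that $\opnorm{\tilde K-K}+|\tilde b-\tilde b(0)|\le\zeta$ wherever
$|\theta|\le C_0\Lambda\delta$. Then
\[
\big|\theta(\hat\xi)/\delta-[K^{-1}\tilde b(0)]_k\big|^{2}\le C\Lambda^{2}\zeta .
\]
\end{lemma}

\begin{proof}
The first claim follows from $L(\hat\xi)\le L(0)=0$. The set $\theta(U)$ is a
relative neighborhood of $0$ in the convex cone $\mathcal C=[\R^{6}]_k$. Put
$Q(t)=t^{\top}Kt-2t^{\top}\tilde b(0)$. As $K$ is diagonal, the minimizer of $Q$
on $\mathcal C$ is $t^{*}=[K^{-1}\tilde b(0)]_k$, and $|t^{*}|\le C_0\Lambda$. By
convexity, $Q(t)-Q(t^{*})\ge(t-t^{*})^{\top}K(t-t^{*})$ on $\mathcal C$.

Where $|\theta|\le C_0\Lambda\delta$, we have
$|L/\delta^{2}-Q(\theta/\delta)|\le C\Lambda^{2}\zeta$. Comparing $\hat\xi$ with a
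point of $U$ at which $\theta=\delta t^{*}$ gives the second claim.
\end{proof}

\begin{proposition}[Limit law]
\label{prop:limit}
The fourth moment of $\theta(\hat\xi_n)/\eps$ is bounded uniformly in $n$ and in
the true pose $\xi_n\in U_n(M)$. If $\theta(\xi_n)/\eps\to\vartheta$, then
\[
\theta(\hat\xi_n)/\eps\ \Rightarrow\ [\vartheta+K^{-1/2}Z]_k,\qquad
Z\sim N(0,I_6).
\]
In particular, if the true pose is $0$ and $k\in\{3,4\}$, then
\begin{equation}
\label{eq:limit}
\eps^{-2/k}\PO\hat\xi_n\ \Rightarrow\
\big|[Z_6]_k/\mnorm{q}\big|^{2/k}\,a .
\end{equation}
\end{proposition}

\begin{proof}
Write $\Phi_j(\xi)=\Phi(\xi,X_j)$. Up to an additive constant, the cost divided
by $n$ has the form in \cref{lem:min}, with $\delta=\eps$ and
\[
\tilde K=\frac1n\sum_j\Phi_j^{\top}W\Phi_j,\qquad
\tilde b=\frac1n\sum_j\Phi_j^{\top}W\Phi_j(\xi_n)\frac{\theta(\xi_n)}{\eps}
+\frac1{\sqrt n}\sum_j\Phi_j^{\top}W\eta_j .
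\]
By Hoeffding's inequality, $\tilde K(0)\succeq\frac9{16}K$ outside an event of
probability at most $Ce^{-cn}$. When this holds, \eqref{eq:U} and the triangle
inequality give $\tilde K\succeq K/4$ on $U$.

The matrix $\tilde K$ and the first term of $\tilde b$ are bounded in $C^{1}(U)$.
Given the points $X_j$, each derivative of order at most three of the second term
is, at each $\xi$, a centered Gaussian vector of bounded variance. The Sobolev
embedding $W^{3,4}(U)\subset C^{1}(U)$ in dimension six therefore gives
$\E\lVert\tilde b\rVert_{C^{1}}^{4}\le C$.

Apply \cref{lem:min} with $\Lambda=1+\sup_U|\tilde b|$. Its first claim yields
the moment bound, since the exceptional event contributes at most
$C\eps^{-4}e^{-cn}$. The set $\{|\theta|\le C_0\Lambda\eps\}$ shrinks to $0$ in
probability, and $\tilde K(0)\to K$. So its second claim applies with $\zeta\to0$
in probability. The law of large numbers and the central limit theorem give
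$\tilde b(0)\Rightarrow K\vartheta+K^{1/2}Z$. This proves the limit law, and
\eqref{eq:limit} follows from \eqref{eq:coords}.
\end{proof}

\begin{remark}[Consequence for the stability radius]
Give the scenes \eqref{eq:ex3} and \eqref{eq:ex4} uniform weights. They satisfy
(A1)--(A4) of~\cite{goi} with leverage constant at most $4$, and $\lmin$ is a
fixed positive number. Let the true pose be $0$. With probability tending to one,
$\hat\xi_n$ is a root of the estimating equation inside any fixed ball about it.
Yet by \eqref{eq:limit} and \cref{lem:bend}, for every constant $C$ the
probability of
\[
\Gnorm{\PO\hat\xi_n}>C\sigma/\sqrt{n\lmin}
\]
tends to $1$ for \eqref{eq:ex3}, and has lower limit at least $1/2$ for
\eqref{eq:ex4}. So \cite[Theorem~3]{goi} cannot be extended from roots on the
slice $\exp(O)g^{*}$ to roots in all six coordinates, however large $n$ is
required to be.
\end{remark}

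\subsection{Lower bounds for all estimators}

Define the local minimax risks
\[
\Risk_n(M)=\inf_{\tilde\xi}\sup_{\xi\in U_n(M)}\E_\xi\Gnorm{\tilde\xi-\xi}^{2},
\qquad
\Risk^{O}_n(M)=\inf_{\tilde\xi}\sup_{\xi\in U_n(M)}
\E_\xi\Gnorm{\PO(\tilde\xi-\xi)}^{2}.
\]
The infima range over all estimators. These may use $\mu$, the noise law, the
reference pose and $O$.

\begin{theorem}[Local minimax rates]
\label{thm:rates}
In the model \eqref{eq:model}, let the scene have order $k\in\{2,3,4\}$. For every
metric $G$ and every fixed $M\ge1$, as $n\to\infty$,
\[
\Risk_n(M)^{1/2}\asymp n^{-1/(2k)},\qquad
\Risk^{O}_n(M)^{1/2}\asymp n^{-1/k}.
\]
The estimator $\hat\xi_n$ attains both rates.
\end{theorem}

\begin{proof}
\emph{Upper bounds.}
Apply \eqref{eq:coords} to the true pose, where $|\theta|\le C\eps$. Apply it also
to $\hat\xi_n$, using the moment bound of \cref{prop:limit}. The triangle
inequality gives both bounds.

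\emph{Lower bounds.}
Let $\xi_1\in U_n(1)$. By Pinsker's inequality, the sample densities $p_0,p_1$ at
$0$ and $\xi_1$ satisfy $\int\min(p_0,p_1)\ge1/2$. Suppose the target takes values
a distance $D$ apart at these two poses. The two squared losses of any estimate
sum to at least $D^{2}/2$. Hence one of the two risks is at least $D^{2}/8$.

Take $\xi_1=\gamma(s)$ with $s>0$ and $s^{k}\mnorm{q}=\eps/2$. For large $n$ it
lies in $U_n(1)$. For the pose, $D\sim s\Gnorm{\nu}\asymp\eps^{1/k}$. For the
observable component and $k\ge3$, \cref{lem:bend} gives
$D\sim s^{2}\Gnorm{a}\asymp\eps^{2/k}$. For the observable component and $k=2$,
take instead $\xi_1=\eps v_1/(2\sqrt{\lambda_1})$.
\end{proof}

\begin{remark}[Nearly critical scenes]
The two-point argument does not need exact rank deficiency. Moving each scene
point by at most a small $\Delta$ changes $\mnorm{F(\xi)}$ by $O(\Delta|\xi|)$,
because $F(0)(X)=0$ for all $X$. The lower bound of order $\eps^{1/k}$ for the
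pose therefore persists while $\Delta\le c\,\eps^{1-1/k}$.
\end{remark}

At order two the root-$n$ rate survives, and it remains to find the constant. The
Cram\'er--Rao bound of \cite[Theorem~2]{goi} corresponds to the risk
$\eps^{2}\sum_i\lambda_i^{-1}$.

\begin{theorem}[Exact risk at order two]
\label{thm:crb}
In the model \eqref{eq:model}, let $k=2$. This includes every rank-deficient
scene with at least five points that is not flexible. Then
\[
\lim_{M\to\infty}\liminf_{n\to\infty}\frac{\Risk^{O}_n(M)}{\eps^{2}}
=\lim_{M\to\infty}\limsup_{n\to\infty}\frac{\Risk^{O}_n(M)}{\eps^{2}}
=\sum_{i=1}^{5}\frac1{\lambda_i}+\frac{\Gnorm{a}^{2}}{\mnorm{q}^{2}},
\]
where $a\in O$ solves $Ja=-\Pi f$ and $q=f-\Pi f$. The estimator $\hat\xi_n$
attains this value.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Take any sequence $\xi_n\in U_n(M)$ and pass to a subsequence along which
$\theta(\xi_n)/\eps\to\vartheta$. Then $\vartheta_6\ge0$. By \cref{prop:limit} and
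\eqref{eq:coords}, $\eps^{-1}\PO(\hat\xi_n-\xi_n)$ has bounded fourth moments and
converges in law to
\[
\sum_{i\le5}\frac{Z_i}{\sqrt{\lambda_i}}\,v_i
+\Big(\big[\vartheta_6+Z_6/\mnorm{q}\big]_2-\vartheta_6\Big)a .
\]
The two terms are independent and the first is centered. The coefficient of $a$
is at most $|Z_6|/\mnorm{q}$ in absolute value. So the limiting second moment is
at most the stated value.

\emph{Lower bound.}
We use the van Trees inequality~\cite{gill}. Consider a smooth Gaussian
regression model with parameter $t$ and information matrix $I(t)$. Let the prior
have a compactly supported $C^{1}$ density with finite information matrix $I'$.
Then every estimator of $c^{\top}t$ has Bayes mean squared error at least
$c^{\top}(\E I(t)+I')^{-1}c$.

Fix such a density, with information $I_0$ and with support inside the open set
$\{t_6>0,\ t^{\top}Kt<1\}$. Dilate it by $M$, so that $I'=M^{-2}I_0$. Assign to
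$t$ the pose with $\theta=\eps t$ and $s=+\sqrt{\theta_6}$. For large $n$ all
these poses lie in $U_n(M)$.

On the support of the prior, $|\theta|/s=O(\sqrt\eps)$. Differentiating
\eqref{eq:normal}, with $\partial s/\partial\theta_6=1/(2s)$, gives
$\partial F/\partial\theta=\Phi(0,\cdot)+O(\sqrt\eps)$. So the information of the
whole sample is $I(t)=K+o(1)$, uniformly on the support.

Write $a=\sum_ia_iv_i$. By \eqref{eq:coords}, the $i$th coordinate of
$\PO\xi/\eps$ is $t_i+a_it_6+O(\sqrt\eps)$. Apply the inequality to each of these
five linear forms and add the results. Letting $n\to\infty$ and then $M\to\infty$
gives $\sum_i(\lambda_i^{-1}+a_i^{2}/\mnorm{q}^{2})$.
\end{proof}

\begin{remark}[The spectrum does not control the correction]
In \eqref{eq:ex3}, with uniform weights, replace the last point by
$(0,2,2+\Delta)$ with $\Delta>0$. The scene stays on $2\Gamma_0$ and leaves the
axial sphere, so it has order $2$. The kernel does not change, and $J$ and $f$ are
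continuous in $\Delta$. As $\Delta\to0$, the $\lambda_i$ and $a$ therefore tend to
their nonzero values for \eqref{eq:ex3}, while $q=f-\Pi f\to0$. So the correction
term tends to infinity while the Cram\'er--Rao term stays bounded.
\end{remark}

\section{Influence of a single measurement}
\label{sec:influence}

Contaminate the population law at the true pose $0$ by mass $\tau$ at one
measurement $(X_0,\pi(X_0)+r)$ with $X_0\in S$. The local least-squares
functional is then a minimizer $\xi_\tau$ over $U$ of
\[
(1-\tau)\mnorm{F(\xi)}^{2}+\tau\,|W^{1/2}(r-F(\xi)(X_0))|^{2}.
\]
In our chart, the influence function of \cite[Theorem~1]{goi} is
\[
\IF=\sum_{i\le5}\frac{(Jv_i)(X_0)^{\top}Wr}{\lambda_i}\,v_i ,
\]
and the GOI of the measurement is $\Gnorm{\IF}$.

\begin{theorem}[Response to contamination]
\label{thm:influence}
Let $k\in\{2,3,4\}$ and $\chi=[\,q(X_0)^{\top}Wr/\mnorm{q}^{2}\,]_k$. As
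$\tau\downarrow0$,
\[
\Gnorm{\xi_\tau}=|\tau\chi|^{1/k}\Gnorm{\nu}+o(\tau^{1/k}),\qquad
\PO\xi_\tau=\tau\,\IF+|\tau\chi|^{2/k}a+o(\tau^{2/k}).
\]
For $k=2$ the observable influence is therefore $\IF+\chi a$. For $k\in\{3,4\}$
and $\chi\ne0$, we have $\Gnorm{\PO\xi_\tau}/\tau\to\infty$.
\end{theorem}

\begin{proof}
Up to a constant, the cost has the form in \cref{lem:min}, with $\delta=\tau$ and
\[
\tilde K=(1-\tau)\E[\Phi^{\top}W\Phi]+\tau\,\Phi(\cdot,X_0)^{\top}W\Phi(\cdot,X_0),
\qquad \tilde b=\Phi(\cdot,X_0)^{\top}Wr .
\]
For $\tau\le1/2$, \eqref{eq:U} gives $\tilde K\succeq K/4$. The bound $\Lambda$ is
fixed, and by continuity we may take $\zeta\to0$ as $\tau\to0$. Hence
$\theta(\xi_\tau)/\tau\to[K^{-1}\tilde b(0)]_k$. The first five entries of this
vector are the coordinates of $\IF$, and the last is $\chi$. Substitute into
$\xi=\gamma(s)+\sum_iu_iv_i$ and \eqref{eq:coords}. The final claim uses $a\ne0$
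from \cref{lem:bend}.
\end{proof}

Since $q\ne0$, every such scene has a point $X_0$ at which $\chi\ne0$ for an open
half-plane of residuals $r$.

\section{Discussion and limitations}
\label{sec:discussion}

Our results concern rank-deficient scenes and do not contradict the conclusions
of~\cite{goi} when $H$ is nonsingular. They have three limitations.

First, the statistical results are local. The ball $U$ and the constants depend
on the scene, and distant poses with the same image are not considered. For
collinear scenes we prove that the order is infinite, but we do not compute a
risk on $O$.

Second, the slow rates concern the linear coordinates $\PO\xi$ used
in~\cite{goi}. The five curved coordinates $u_i$ of \cref{lem:reduce} are still
estimated at the root-$n$ rate, by \cref{prop:limit}. They cannot be computed
from $H$ and $G$ alone, since they involve the bending vector $a$.

Third, we treat one calibrated central camera and exactly known points. The
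radiality test \eqref{eq:test} relies on a common center of projection, so
multi-camera rigs need a separate classification.

\section{Conclusion}
\label{sec:conclusion}

An isolated camera pose can be degenerate to order two, three or four, and to no
higher order. One sphere tells these cases apart. At order two, projection onto
the observable subspace retains the root-$n$ rate, with an explicit correction to
the risk. At orders three and four, no estimator and no metric achieves that rate
in the local minimax sense. These two orders occur only for scenes of three or
four points.

\end{document}
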